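\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\bx{{\bf x}} \def\by{{\bf y}} \def\bz{{\bf z}} \def\bv{{\bf v}}
\def\bu{{\bf u}} \def\bw{{\bf w}} \def\bo{{\bf o}} \def\be{{\bf e}}
\def\bk{{\bf k}} \def\bA{{\bf A}} \def\bE{{\bf E}} \def\bF{{\bf F}}
\def\bG{{\bf G}} \def\bH{{\bf H}} \def\bI{{\bf I}} \def\bK{{\bf K}}
\def\bU{{\bf U}} \def\bW{{\bf W}} \def\bX{{\bf X}} \def\bZ{{\bf Z}}
\def\bal{\boldsymbol{\alpha}} \def\bbe{\boldsymbol{\beta}}
\def\bde{\boldsymbol{\delta}} \def\bl{\boldsymbol{\ell}}
\def\bxi{\boldsymbol{\xi}}
\def\RB{{\mathbb R}} \def\EB{{\mathbb E}} \def\PB{{\mathbb P}}
\def\HM{{\mathcal H}} \def\IM{{\mathcal I}} \def\RM{{\mathcal R}}
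\def\VM{{\mathcal V}}
\def\Gap{\mathrm{Gap}}

\title{Out-of-Sample Bounds for Random Feature Mapping\\ on Arbitrary and Adaptive Data Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel ridge regression (KRR) and its random feature approximation are known to make nearly the same out-of-sample predictions on i.i.d.\ data. We remove this assumption and determine the worst-case mean squared gap between their one-step-ahead predictions. Let $n$ be the number of rounds, $s$ the number of bounded unbiased features, and $\lambda$ the regularization parameter. On any fixed sequence with bounded labels, the gap is $O(\log^2(1/\lambda)/(s\lambda))$, and the squared logarithm is necessary. If the data can react to the predictions, which are released with Gaussian noise of standard deviation $\sigma$, the worst-case gap is
\[
\min\Big\{1,\ \frac{1}{s\lambda}+\frac{n}{s\lambda+(s\lambda\sigma)^2}\Big\}
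\]
up to logarithmic factors. The upper bound holds for every kernel and input dimension. The lower bound holds for the usual Fourier features of the Gaussian kernel and uses feedback only once. In particular, Gaussian process regression in a closed loop can require order $n^2$ Fourier features, and adding noise to the predictions lowers this to about $n^{3/2}$.
\end{abstract}

\section{Introduction}

A supervised learner receives pairs $(\bx_1,y_1),(\bx_2,y_2),\dots$ and must predict the label of an input it has not seen. Kernel ridge regression (KRR) is a standard nonlinear method for this task, but its cost grows quickly with the number of samples. Random feature mapping (RFM) \cite{RR07} replaces the kernel by an average of $s$ random rank-one kernels. This turns KRR into a linear regression in $s$ dimensions, which we call RFM-KRR.

A user of RFM-KRR wants to know whether it predicts what KRR would have predicted. Wang \cite{Wang19} argued that the answer should not depend on assumptions that cannot be checked. For unbiased features whose squares are at most $b$, and for $\lambda=\tilde\Omega(b/\sqrt n)$, he gave the bound
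\begin{equation}\label{eq:wang}
\EB\big(\tilde f(\bx')-f(\bx')\big)^2\ \le\ \frac{4b}{s}\,\|f\|_\HM^2 ,
\end{equation}
where $f$ and $\tilde f$ are the two predictors and $\HM$ is the reproducing kernel Hilbert space.

One uncheckable assumption remains in \eqref{eq:wang}: the training inputs and the test input $\bx'$ are i.i.d. It fails in many of the settings where RFM is most attractive. In forecasting, the data drift. In Bayesian optimization, active learning and control, the next input is chosen by looking at the model's predictions, so the data depend on the random features themselves.

We show that these two failures have very different costs. An arbitrary order of the data costs a squared logarithm. Feedback costs a factor $n$, which noise reduces to $\sqrt n$. Each upper bound comes with a lower bound.

The rest of this section describes the setting, earlier work and our results. Section~\ref{sec:notation} fixes the notation, which is summarized in Table~\ref{tab:notation}. Section~\ref{sec:main} states the theorems. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:lower} proves the lower bounds.

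\begin{table}[t]
\centering\small
\caption{Main notation.}\label{tab:notation}
\begin{tabular}{cl}
\hline
Symbol & Meaning\\ \hline
$n$, $s$ & number of rounds and number of random features\\
$\lambda$, $\mu=n\lambda$ & regularization parameter and ridge added to the kernel matrix\\
$b$, $m=s\lambda/b$ & bound on the squared features and normalized number of features\\
$\sigma$ & standard deviation of the noise on the released predictions\\
$\bK$, $\tilde\bK$ & exact and approximate kernel matrices\\
$f_t$, $\tilde f_t$ & KRR and RFM-KRR fitted to the first $t$ samples\\
\hline
\end{tabular}
\end{table}

\subsection{RFM and sequential kernel methods}

In round $t$, both methods are fitted to the first $t-1$ samples and evaluated at $\bx_t$. Updating KRR costs $O(t^2)$ operations. Once the features are evaluated, updating RFM-KRR costs $O(s^2)$ however long the sequence is. We study
\begin{equation}\label{eq:gap}
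\Gap\ =\ \frac1n\sum_{t=1}^n\big(\tilde f_{t-1}(\bx_t)-f_{t-1}(\bx_t)\big)^2 .
\end{equation}
Each term compares predictions made before the label is revealed, and the definition needs no data distribution. The proof of \eqref{eq:wang} bounds the test covariance of the features by the training covariance. That step is unavailable here, because $\bx_t$ may be unlike everything before it.

\subsection{Related work}

For i.i.d.\ data, Rudi and Rosasco \cite{RuR17} showed that $O(\sqrt n\log n)$ features preserve the $n^{-1/2}$ excess risk of KRR. Wang \cite{Wang19} compared the two predictors directly, and we reuse his second-moment estimate.

Cortes et al.\ \cite{CMT10} and Sutherland and Schneider \cite{SS15} bounded the gap at an arbitrary test point in terms of the error in the kernel. For Fourier features on a compact subset of $\RB^d$, this gives $\Gap=\tilde O(d/(s\lambda^4))$, even with feedback. Mutn\'y and Krause \cite{MK18} used deterministic features for Bayesian optimization with low-dimensional or additive kernels.

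Avron et al.\ \cite{AKM17} proved spectral approximation for a fixed data set. Combined with perturbation bounds for the Cholesky factor \cite{DOV94,EM95}, their result gives a gap of order $\log^3 n/(s\lambda)$ on a fixed sequence. At $\lambda=n^{-1/2}$, this route needs about $n$ features to reach a gap of $n^{-1/2}$, and it does not allow feedback.

Work on online learning with finite feature maps \cite{Lu16,RK26,LSD26} bounds regret. Small regret does not imply that two algorithms make the same predictions.

Adaptive inputs are known to break linear sketches \cite{HW13,CN20}. It is also known that differential privacy protects $n$ adaptive queries at an overhead of about $\sqrt n$ \cite{DFH15,BNS16,HKM20}. Our analysis of feedback borrows from both lines of work. In particular, conditioning on the transcript one feature at a time follows Rogers et al.\ \cite{RRST16}. The dyadic argument and the Hilbert-type matrix that we use for fixed sequences come from the Rademacher--Menshov theory of orthogonal series \cite{KS89}.

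\subsection{Our main results and contributions}

\paragraph{Upper bounds.}
Theorem~\ref{thm:fixed} extends \eqref{eq:wang} to every fixed sequence, with $\|f\|_\HM$ replaced by a variation norm of the path $f_0,\dots,f_n$. If the labels are noisy values of a function in $\HM$, then $\sqrt n$ features give a gap of $\tilde O(n^{-1/2})$ for arbitrary inputs. Theorem~\ref{thm:feedback} covers data that depend on the past predictions in any way.

\paragraph{Lower bounds.}
Theorem~\ref{thm:lowfixed} shows that the bound for fixed sequences is sharp up to a constant. Theorem~\ref{thm:lowfeedback} shows that the bound under feedback is sharp up to logarithms, jointly in $n$, $s$, $\lambda$ and $\sigma$. Table~\ref{tab:rates} lists the resulting rates.

\begin{table}[h]
\centering\small
\caption{Worst-case mean squared distance between the released predictions and those of KRR, for bounded labels and constant $b$. Logarithmic factors are omitted.}\label{tab:rates}
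\begin{tabular}{lccc}
\hline
 & & \multicolumn{2}{c}{$s$ at which the rate falls below $1$}\\
Data & Rate & $\lambda\asymp n^{-1/2}$ & $\lambda\asymp n^{-1}$\\ \hline
fixed sequence & $1/(s\lambda)$ & $n^{1/2}$ & $n$\\
feedback, best noise level & $\sqrt n/(s\lambda)$ & $n$ & $n^{3/2}$\\
feedback, negligible noise & $n/(s\lambda)$ & $n^{3/2}$ & $n^{2}$\\
\hline
\end{tabular}
\end{table}

\paragraph{Contributions.}
To our knowledge, these are the first matching upper and lower bounds on the gap without an i.i.d.\ assumption. They identify what the savings of RFM rest on: the samples may depend on one another, but they must not depend on the features. With feedback, RFM-KRR can fail even when it has far more features than there are samples.

\section{Notation and Preliminaries}\label{sec:notation}

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, and $\|\bbe\|_\bA^2=\bbe^T\bA\bbe$ for $\bA\succeq0$. The standard basis vectors are $\be_1,\be_2,\dots$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We set
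\[
\mu=n\lambda,\qquad m=s\lambda/b,\qquad L=\log_2(2ns).
\]

\subsection{Random feature mapping (RFM)}

Let $\psi(\bx;\bv)$ be a measurable feature map for the kernel $\kappa$, and let $\VM_s=(\bv_1,\dots,\bv_s)$ be i.i.d.\ with law $p$. The approximate kernel is
$\tilde\kappa(\bx,\bx')=\frac1s\sum_j\psi(\bx;\bv_j)\psi(\bx';\bv_j)$.
Given inputs $\bx_1,\dots,\bx_n$, let $\bK=[\kappa(\bx_t,\bx_{t'})]$, and let $\bz(\bv)\in\RB^n$ have entries $\psi(\bx_t;\bv)$. Put
\[
\tilde\bK=\frac1s\sum_{j=1}^s\bz(\bv_j)\bz(\bv_j)^T,\qquad
\bE=\tilde\bK-\bK,\qquad \bG=\bK+\mu\bI_n .
\]

\subsection{Kernel ridge regression (KRR) on a sequence}

Let $\bG_t$ be the leading $t\times t$ block of $\bG$. Let $\bal_t\in\RB^n$ be $\bG_t^{-1}(y_1,\dots,y_t)^T$ padded with zeros, and let $\bal_0=0$. After $t$ rounds, the KRR predictor is
\[
f_t(\bx)=\sum_{i\le t}(\bal_t)_i\,\kappa(\bx_i,\bx).
\]
This is the Gaussian process posterior mean with noise variance $\mu$, and $f_n$ is the estimator in \eqref{eq:wang}. A tilde always denotes the same object built from $\tilde\kappa$. We write $g_t=\tilde f_{t-1}(\bx_t)-f_{t-1}(\bx_t)$.

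\subsection{Feedback}

The features are drawn once. In round $t$, an \emph{environment} chooses $\bx_t$, the learner releases
\[
o_t=\tilde f_{t-1}(\bx_t)+\sigma\zeta_t ,
\]
and the environment then chooses $y_t\in[-1,1]$. The $\zeta_t$ are independent standard normal variables. The environment's choices are measurable functions of the values released so far and of its own independent randomness. It may know $\kappa,\psi,p,n,s,\lambda$ and $\sigma$, but it does not see $\VM_s$.

The gap \eqref{eq:gap} is evaluated on the realized data. The released values satisfy
$\EB\frac1n\sum_t(o_t-f_{t-1}(\bx_t))^2=\EB\,\Gap+\sigma^2$.

\section{Main Results}\label{sec:main}

\subsection{Upper bounds}

Our assumption on the features is that of \cite{Wang19}.

\begin{assumption}\label{as:b}
For all $\bx,\bx'$ we have $\kappa(\bx,\bx')=\EB_{\bv\sim p}[\psi(\bx;\bv)\psi(\bx';\bv)]$, and $\psi^2\le b$ everywhere.
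\end{assumption}

Let $\IM_k$ be the set of dyadic intervals $(j2^k,(j+1)2^k]$ contained in $(0,n]$. We measure the movement of the exact predictor by
\[
V_k^2=\sum_{(t',t]\in\IM_k}\|f_t-f_{t'}\|_\HM^2,\qquad
\Lambda=\sum_{0\le k\le\log_2n}V_k .
\]
These quantities are determined by the data and do not involve the features.

\begin{theorem}[Fixed sequences]\label{thm:fixed}
Under Assumption~\ref{as:b}, for every sequence $(\bx_t,y_t)_{t\le n}$ with real labels, every $\lambda>0$ and every $s\ge1$,
\begin{equation}\label{eq:fixed1}
\EB\,\Gap\ \le\ \Big(1+\frac{b}{n\lambda}\Big)\frac bs\,\Lambda^2 .
\end{equation}
If $\lambda\le b$, then $\Lambda\le\log_2(32b/\lambda)\,\|\by\|_{\bG^{-1}}$. In particular, if $b/n\le\lambda\le b$ and all $|y_t|\le1$, then
\begin{equation}\label{eq:fixed2}
\EB\,\Gap\ \le\ \frac{2\log_2^2(32b/\lambda)}{m}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:well}
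Let Assumption~\ref{as:b} hold, let $\lambda\ge b/n$, and fix any inputs. Suppose $y_t=f^\star(\bx_t)+\xi_t$, where $f^\star\in\HM$, the vector $\bxi$ is independent of $\VM_s$, and $\EB\bxi\bxi^T\preceq\bI_n$. Then
\[
\EB\,\Gap\ \le\ \frac{4b\log_2^2(2n)}{s}\Big(\|f^\star\|_\HM^2+\frac{b}{n\lambda^2}\Big).
\]
\end{corollary}

The rate under feedback is
\[
\RM\ =\ \min\Big\{1,\ \frac1m+\frac{n}{m+m^2\sigma^2}\Big\}.
\]

\begin{theorem}[Feedback]\label{thm:feedback}
Let Assumption~\ref{as:b} hold, let $b/n\le\lambda\le b$, and let $\sigma>0$. For every environment,
\[
\EB\,\Gap\ \le\ C\,L^3\log(2+1/\sigma)\;\RM .
\]
\end{theorem}

\begin{remark}
The released values have error of order $\sigma^2+\RM$, up to logarithms. With $z=\sigma^2+1/m$, the untruncated expression is $z+n/(m^2z)$, whose minimum is $2\sqrt n/m$. This gives the second row of Table~\ref{tab:rates}. Taking $\sigma=1/s$ gives the third.
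\end{remark}

\subsection{Lower bounds}

\begin{theorem}[Fixed sequences]\label{thm:lowfixed}
Let $1/n\le\lambda\le1/64$. There are a feature map satisfying Assumption~\ref{as:b} with $b=1$ and a fixed sequence with labels in $\{0,1\}$ such that
\[
\liminf_{s\to\infty}\ m\,\EB\,\Gap\ \ge\ c\log^2(1/\lambda).
\]
\end{theorem}

\begin{remark}
Both \eqref{eq:fixed1} and \eqref{eq:fixed2} are therefore sharp up to a constant. Since $\|f_t\|_\HM^2\le1/\lambda$ for bounded labels, $\Lambda$ cannot be replaced by $C\max_t\|f_t\|_\HM$. The literal analogue of \eqref{eq:wang} is thus false for general sequences.
\end{remark}

\begin{theorem}[Feedback]\label{thm:lowfeedback}
Let $\kappa(\bx,\bx')=e^{-\|\bx-\bx'\|_2^2/2}$ on $\RB^n$. Use the Fourier features $\sqrt2\cos(\bw^T\bx+\varphi)$, where $\bw$ is standard normal and $\varphi$ is independent and uniform on $[0,2\pi]$, so that $b=2$. Let $2/n\le\lambda\le1/12$, $m\ge C$ and $\sigma\ge0$. There is an environment with labels in $\{0,1\}$ for which
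\[
\EB\,\Gap\ \ge\ c\,\RM .
\]
\end{theorem}

\begin{remark}
The environment behaves much like an optimizer. It trains the model, queries it once along each of many coordinates, and then takes one step along the vector of answers. After the training stage all labels are $0$ and KRR predicts essentially $0$. The lower bound comes from these rounds, so the gap is prediction error of RFM-KRR.
\end{remark}

\section{Analysis of Upper Bounds}\label{sec:upper}

\subsection{Sources of randomness}

The randomness comes from the features, the noise and the environment. We condition on the last of these throughout, so the data are a deterministic function of $\bo=(o_1,\dots,o_n)$. The lemmas of Section~\ref{sec:det} hold for every data sequence and every value of $\VM_s$, and are therefore unaffected by feedback. Section~\ref{sec:rand} contains the probabilistic estimates.

\subsection{Analyzing the data sequence}\label{sec:det}

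Let $\bk_t=(\kappa(\bx_i,\bx_t))_{i<t}$. Define $\bl_t\in\RB^n$ to have first $t-1$ entries $-\bG_{t-1}^{-1}\bk_t$, entry $t$ equal to $1$, and remaining entries $0$. Put $D_t=\|\bl_t\|_\bG^2$. Then
\begin{equation}\label{eq:innov}
\bl_t^T\by=y_t-f_{t-1}(\bx_t),\qquad (\bG\bl_t)_i=0\quad(i<t).
\end{equation}
The next lemma records the standard innovations decomposition; see also \cite{ZK13}. It applies to any positive semidefinite kernel with diagonal at most $b$, including $\tilde\kappa$.

\begin{lemma}\label{lem:innov}
We have $\mu\le D_t\le\mu+b$ and $\|\bl_t\|_\bK^2\le b$. For $t'\le t$ and $\bbe\in\RB^n$,
\begin{gather}
\bal_t=\sum_{i\le t}\frac{\bl_i^T\by}{D_i}\,\bl_i,\qquad
\|\bal_t-\bal_{t'}\|_\bG^2=\sum_{t'<i\le t}\frac{(\bl_i^T\by)^2}{D_i},\label{eq:expand}\\
\sum_{t=1}^n(\bl_t^T\bbe)^2\le(\mu+b)\|\bbe\|_{\bG^{-1}}^2\le(1+b/\mu)\|\bbe\|_2^2.\label{eq:bessel}
\end{gather}
\end{lemma}

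\begin{proof}
The number $D_t$ is a Schur complement, so $D_t\le\bG_{tt}\le\mu+b$. Also $D_t=\|\bl_t\|_\bK^2+\mu\|\bl_t\|_2^2$ and $\|\bl_t\|_2\ge1$. This proves the first claims. By \eqref{eq:innov}, the vectors $\bl_1,\dots,\bl_t$ form a $\bG$-orthogonal basis of the first $t$ coordinates. Hence the padded matrix $\bG_t^{-1}$ equals $\sum_{i\le t}\bl_i\bl_i^T/D_i$, which gives \eqref{eq:expand} and \eqref{eq:bessel}.
\end{proof}

For an interval $I=(t',t]$, let $\bde_I=\bal_t-\bal_{t'}$. Then $\|\bde_I\|_\bK=\|f_t-f_{t'}\|_\HM$, and \eqref{eq:expand} gives
\begin{equation}\label{eq:level}
\sum_{I\in\IM_k}\|\bde_I\|_\bG^2\le\|\by\|_{\bG^{-1}}^2\qquad\text{for every }k .
\end{equation}

\begin{lemma}\label{lem:dyadic}
For every $t$,
\begin{equation}\label{eq:identity}
g_t=\tilde\bl_t^T\bE\,\bal_{t-1}.
\end{equation}
Moreover,
\[
\sqrt{n\,\Gap}\ \le\ \sqrt{\mu+b}\ \sum_k\Big(\sum_{I\in\IM_k}\|\bE\bde_I\|_{\tilde\bG^{-1}}^2\Big)^{1/2}.
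\]
\end{lemma}

\begin{proof}
The first $t$ entries of $\bG\bal_{t-1}$ are $y_1,\dots,y_{t-1},f_{t-1}(\bx_t)$. Therefore $\tilde\bl_t^T\bG\bal_{t-1}=-g_t$. By \eqref{eq:innov}, $\tilde\bl_t^T\tilde\bG\bal_{t-1}=0$. Subtracting proves \eqref{eq:identity}.

The binary expansion of $t-1$ writes $\bal_{t-1}$ as a sum of vectors $\bde_I$, at most one from each $\IM_k$. This splits $(g_t)_{t\le n}$ into one vector per level. The vector of level $k$ has squared norm at most
\[
\sum_{I\in\IM_k}\sum_{t=1}^n(\tilde\bl_t^T\bE\bde_I)^2
\ \le\ (\mu+b)\sum_{I\in\IM_k}\|\bE\bde_I\|_{\tilde\bG^{-1}}^2,
\]
by \eqref{eq:bessel}. Now apply the triangle inequality.
\end{proof}

Define the relative spectral error $\varepsilon=\|\bG^{-1/2}\bE\bG^{-1/2}\|_2$. The last bound in the next lemma is a form of the Cholesky perturbation bounds of \cite{DOV94,EM95}.

\begin{lemma}\label{lem:spectral}
If $\mu\ge b$ and all $|y_t|\le1$, then
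\[
\sum_t\tilde f_{t-1}(\bx_t)^2\le6n,\qquad \Gap\le8,\qquad
\Gap\le32L^2\min\{\varepsilon^2,1\}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:innov} and \eqref{eq:bessel}, the vector of prediction errors of either method has norm at most $\sqrt{2n}$. This gives the first two bounds, and also the third when $\varepsilon>1/2$. If $\varepsilon\le1/2$, then $\tilde\bG\succeq\bG/2$, so $\|\bE\bde_I\|_{\tilde\bG^{-1}}^2\le2\varepsilon^2\|\bde_I\|_\bG^2$. There are at most $L$ levels, and $\|\by\|_{\bG^{-1}}^2\le n/\mu$. Lemma~\ref{lem:dyadic} and \eqref{eq:level} then give $\Gap\le4L^2\varepsilon^2$.
\end{proof}

The following lemma drives both the upper and the lower bound under feedback. One feature may strongly influence a single prediction, but its influence on the whole sequence of predictions is small.

\begin{lemma}\label{lem:delete}
Let $\mu\ge b$ and all $|y_t|\le1$. Fix $j$ and put $\bz=\bz(\bv_j)$. Let $f^-_t$ and $\bl^-_t$ be built on the same data from $\tilde\kappa$ with its $j$-th summand deleted. Then
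\begin{gather}
\tilde f_{t-1}(\bx_t)-f^-_{t-1}(\bx_t)=\frac1s\,(\bz^T\tilde\bal_{t-1})\,(\bz^T\bl_t^-),\label{eq:delete}\\
\sum_{t=1}^n\big(\tilde f_{t-1}(\bx_t)-f^-_{t-1}(\bx_t)\big)^2\le\frac{2n}{m^2}.\label{eq:sens}
\end{gather}
\end{lemma}

\begin{proof}
Identity \eqref{eq:identity} holds for any pair of kernels. Applying it with $\tilde\kappa$ as the exact kernel and the reduced kernel as its approximation gives \eqref{eq:delete}. We have $\|\bz\|_2^2\le nb$ and $\|\tilde\bal_{t-1}\|_2\le\sqrt n/\mu$, so $(\bz^T\tilde\bal_{t-1})^2\le b/\lambda^2$. By \eqref{eq:bessel}, $\sum_t(\bz^T\bl_t^-)^2\le2nb$. Multiplying these bounds proves \eqref{eq:sens}.
\end{proof}

\subsection{Analyzing random feature mapping}\label{sec:rand}

\begin{lemma}[\cite{Wang19}]\label{lem:moment}
For at most $n$ fixed inputs and a fixed vector $\bbe$, we have $\EB\|\bE\bbe\|_2^2\le\frac{nb}{s}\|\bbe\|_\bK^2$.
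\end{lemma}

\begin{proof}
The vector $\bE\bbe$ is the centered average of $s$ independent copies of $\bz(\bv)\bz(\bv)^T\bbe$. Each copy has second moment at most $nb\,\EB(\bz(\bv)^T\bbe)^2=nb\|\bbe\|_\bK^2$.
\end{proof}

Under feedback, the summands of $\tilde\bK$ are neither independent nor unbiased. We use the matrix Freedman inequality \cite{Tropp11} in the following form. If $\bX_1,\dots,\bX_s$ are symmetric $n\times n$ martingale differences with $\|\bX_j\|_2\le R$, then for $x,w>0$,
\begin{equation}\label{eq:freedman}
\PB\Big\{\Big\|\sum_j\bX_j\Big\|_2\ge x,\ \ \Big\|\sum_j\EB_{j-1}\bX_j^2\Big\|_2\le w\Big\}
\le2n\exp\Big(\frac{-x^2/2}{w+Rx/3}\Big).
\end{equation}

\begin{lemma}\label{lem:adaptive}
Under the hypotheses of Theorem~\ref{thm:feedback},
\[
\EB\min\{\varepsilon^2,1\}\ \le\ C\min\Big\{L\Big(\frac1m+\frac{n}{m^2\sigma^2}\Big),\ \ \frac nm\log\Big(2+\frac1\sigma\Big)\Big\}.
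\]
\end{lemma}

\begin{proof}
The transcript $\bo$ determines the data, and hence the matrices
\[
\bZ(\bv)=\bG^{-1/2}\bz(\bv)\bz(\bv)^T\bG^{-1/2},\qquad \bar\bZ=\int\bZ(\bv)\,p(d\bv).
\]
They satisfy $0\preceq\bZ(\bv)\preceq(b/\lambda)\bI_n$ and $\bar\bZ\preceq\bI_n$, and $\varepsilon=\|\frac1s\sum_j\bZ(\bv_j)-\bar\bZ\|_2$. Given the features, the transcript has density
\[
P(\bo\mid\VM_s)=\prod_{t=1}^n\frac{1}{\sqrt{2\pi}\,\sigma}\exp\Big(-\frac{(o_t-\tilde f_{t-1}(\bx_t))^2}{2\sigma^2}\Big).
\]
For the first bound, set
\[
\rho^2=\frac{8n}{m^2\sigma^2},\qquad \eta=4\rho\sqrt{3L},\qquad u=\sqrt{7L/m}.
\]
We may assume $\eta\le1$ and $u\le1$, since otherwise that bound is trivial.

\smallskip\noindent{\bf Changing one feature.}
Let $\VM_s$ and $\VM_s'$ differ in one entry, and let $\Delta_t$ be the difference of their predictions on the data determined by $\bo$. Then $\Delta_t$ depends only on $o_1,\dots,o_{t-1}$. Two applications of \eqref{eq:sens} give $\sum_t\Delta_t^2\le\rho^2\sigma^2$ for every $\bo$. Under $P(\cdot\mid\VM_s')$, the likelihood ratio is
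\[
Q=\frac{P(\bo\mid\VM_s)}{P(\bo\mid\VM'_s)}
=\exp\Big(\sum_t\frac{\Delta_t\zeta_t}{\sigma}-\sum_t\frac{\Delta_t^2}{2\sigma^2}\Big).
\]
For real $k$, the power $Q^k$ is a mean-one exponential martingale times $\exp(k(k-1)\sum_t\Delta_t^2/(2\sigma^2))$. So for $k\ge1$, both $\EB Q^{k+1}$ and $\EB Q^{-k}$ are at most $e^{k^2\rho^2}$. Define the convex function $\chi(x)=(|x-1|-\eta)_+$. Taking $k=\eta/(4\rho^2)\ge1$, we get
\begin{equation}\label{eq:chi}
\EB\chi(Q)\le(1+\eta)^{-k}\,\EB Q^{k+1}+(1-\eta)^k\,\EB Q^{-k}
\le2e^{k^2\rho^2-k\eta/2}=2e^{-3L}.
\end{equation}

\smallskip\noindent{\bf The features given the transcript.}
Given $\bo$ and $\bv_{<j}$, the feature $\bv_j$ has density
\[
\pi_j(\bv)=P(\bo\mid\bv_{<j},\bv_j=\bv)\,/\,P(\bo\mid\bv_{<j})
\]
with respect to $p$. The numerator is an average of $P(\bo\mid\bv_{<j},\bv,\bv_{>j})$, and the denominator is an average of $P(\bo\mid\bv_{<j},\bv',\bv_{>j})$, over the same independent draws $\bv',\bv_{>j}$. These two feature lists differ in at most one entry. The map $(x,x')\mapsto x'\chi(x/x')$ is jointly convex, so Jensen's inequality and \eqref{eq:chi} give
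$\EB\int\chi(\pi_j)\,dp\le2e^{-3L}$.

Let $\bar\bZ_j=\int\bZ\,\pi_j\,dp$ and $B=\frac{b}{s\lambda}\sum_j\int\chi(\pi_j)\,dp$. Since $\bZ\succeq0$ and $|\pi_j-1|\le\eta+\chi(\pi_j)$,
\begin{equation}\label{eq:bias}
\Big\|\frac1s\sum_j\bar\bZ_j-\bar\bZ\Big\|_2\le\eta+B .
\end{equation}
Because $b/\lambda\le n$, we have $\EB B\le2ne^{-3L}\le s^{-2}$. Thus $\PB\{B>1/s\}\le1/s$.

\smallskip\noindent{\bf Concentration.}
Conditionally on $\bo$, the matrices $\bX_j=\bZ(\bv_j)-\bar\bZ_j$ are martingale differences. They satisfy $\|\bX_j\|_2\le b/\lambda$ and $\EB_{j-1}\bX_j^2\preceq(b/\lambda)\bar\bZ_j$. When $B\le1/s$, \eqref{eq:bias} gives $\|\sum_j\bar\bZ_j\|_2\le3s$. By \eqref{eq:freedman},
\begin{equation}\label{eq:tail}
\PB\Big\{\Big\|\frac1s\sum_j\bX_j\Big\|_2\ge u,\ B\le\frac1s\Big\}\le2ne^{-mu^2/7}.
\end{equation}
The right side is at most $1/s$. Hence $\varepsilon\le\eta+1/s+u$ with probability at least $1-2/s$. Since $m\le s$, the first bound follows.

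\smallskip\noindent{\bf Small noise.}
Let $P_0$ be the density of $N(0,(1+\sigma^2)\bI_n)$. The inequality $o^2/(1+\sigma^2)\le a^2+(o-a)^2/\sigma^2$ and the first bound of Lemma~\ref{lem:spectral} show that
\[
P(\bo\mid\VM_s)\le e^{J}P_0(\bo),\qquad J=3n+\tfrac n2\log(1+\sigma^{-2}).
\]
If $\bo$ were drawn from $P_0$ independently of $\VM_s$, the calculation in \eqref{eq:tail} would apply with $\bar\bZ_j=\bar\bZ$ and any $u\in(0,1]$. Changing measure gives $\PB\{\varepsilon\ge u\}\le2ne^{J-mu^2/7}$ for these $u$. Integrating yields $\EB\min\{\varepsilon^2,1\}\le7(J+\log(2n)+1)/m$, which is the second bound.
\end{proof}

\subsection{Completing the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Since $\tilde\bG\succeq\mu\bI_n$, Lemma~\ref{lem:moment} gives
$\EB\sum_{I\in\IM_k}\|\bE\bde_I\|_{\tilde\bG^{-1}}^2\le\frac{nb}{s\mu}V_k^2$.
Lemma~\ref{lem:dyadic} and Minkowski's inequality now give \eqref{eq:fixed1}.

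By Lemma~\ref{lem:innov} and the Cauchy--Schwarz inequality, every $I\in\IM_k$ satisfies
\[
\|\bde_I\|_\bK\le\sqrt b\sum_{i\in I}\frac{|\bl_i^T\by|}{D_i}\le\sqrt{b2^k/\mu}\ \|\bde_I\|_\bG .
\]
Together with $\bK\preceq\bG$ and \eqref{eq:level}, this gives $V_k\le\min\{1,\sqrt{b2^k/\mu}\}\,\|\by\|_{\bG^{-1}}$. At most $\log_2(b/\lambda)+1$ levels have $\mu/b\le2^k\le n$. The factors at the remaining levels sum to less than $4$. This proves the bound on $\Lambda$. For bounded labels $\|\by\|^2_{\bG^{-1}}\le1/\lambda$, and \eqref{eq:fixed2} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:well}]
Each $V_k^2$ is a positive semidefinite quadratic form in $\by$. The noiseless labels $\by^\star$ satisfy $\by^\star\by^{\star T}\preceq\|f^\star\|_\HM^2\bK$, so \eqref{eq:level} gives $V_k^2(\by^\star)\le\|f^\star\|_\HM^2$.

For a random label vector with second moment $\bG$, the coefficients $\bl_t^T\by$ are orthogonal with second moments $D_t$. In that case \eqref{eq:expand} gives $\EB V_k^2\le\sum_t\|\bl_t\|_\bK^2/D_t\le nb/\mu$. Since $\EB\bxi\bxi^T\preceq\bG/\mu$, it follows that $\EB V_k^2(\bxi)\le nb/\mu^2$. Thus $\EB\Lambda^2\le2\log_2^2(2n)(\|f^\star\|_\HM^2+nb/\mu^2)$. Apply \eqref{eq:fixed1} conditionally on $\bxi$.
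\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feedback}]
Combine Lemmas~\ref{lem:spectral} and~\ref{lem:adaptive}, using $\Gap\le8$ and
$\min\{n/m,\ n/(m^2\sigma^2)\}\le2n/(m+m^2\sigma^2)$.
\end{proof}

\section{Analysis of Lower Bounds}\label{sec:lower}

\subsection{Proof of Theorem~\ref{thm:lowfixed}}

As $s\to\infty$ on a fixed sequence, $\tilde\bl_t\to\bl_t$ almost surely. By \eqref{eq:identity} and the central limit theorem, $\sqrt s\,g_t$ converges in law to a centered normal variable. Its variance is that of
\[
\Gamma_t(\bv)=(\bz(\bv)^T\bl_t)\,(\bz(\bv)^T\bal_{t-1}),\qquad\bv\sim p .
\]
Our feature will be identically zero with probability at least $1/2$, so this variance is at least $\frac12\EB\Gamma_t^2$. Fatou's lemma gives
\begin{equation}\label{eq:fatou}
\liminf_{s\to\infty}s\,\EB\,\Gap\ge\frac1{2n}\sum_t\EB\Gamma_t^2 .
\end{equation}
We make both factors of $\Gamma_t$ large on the same rare feature.

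\smallskip\noindent{\bf The construction.}
Let $N\ge2$ be the largest power of two not exceeding $1/(4\sqrt\lambda)$. Put $r=\lfloor n/(2N)\rfloor\ge n/(4N)$ and $\nu=\mu/r\le4N\lambda$. Define an $N\times N$ matrix by
\[
U_{ik}=\frac{1}{N\sin(\pi(k-i+\frac12)/N)}
=\frac{1}{\mathrm iN}\sum_{j=0}^{N-1}e^{\mathrm i\pi(2j+1)(k-i+1/2)/N},
\]
where $\mathrm i=\sqrt{-1}$. The second expression diagonalizes $\bU$ by the unitary matrix $[N^{-1/2}e^{\mathrm i\pi(2j+1)k/N}]_{j,k}$, with eigenvalues of modulus one. So $\bU$ is orthogonal. For $i\le k$ we have $U_{ik}\ge1/(\pi(k-i+\frac12))$. Let $\bH$ be a Hadamard matrix with entries $\pm1$, and let $\bW=\bH\bU^T/\sqrt N$, which is also orthogonal.

There are $N$ \emph{early} inputs, $N$ \emph{late} inputs, and one null input at which all features vanish. For each $k\le N$ there are two features:
\begin{center}
\begin{tabular}{lccc}
\hline
 & probability & value at early input $i$ & value at late input $i$\\ \hline
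rare feature $k$ & $\nu/N$ & $H_{ik}$ & $0$\\
common feature $k$ & $\nu$ & $W_{ik}$ & $1\{i=k\}$\\ \hline
\end{tabular}
\end{center}
Their total probability is at most $8N^2\lambda\le1/2$. With the remaining probability, the feature is zero. All values lie in $[-1,1]$. The early--early, early--late and late--late blocks of the kernel are $2\nu\bI_N$, $\nu\bW$ and $\nu\bI_N$.

The sequence first presents each early input $r$ times with label $0$. It then presents the late inputs in order, each $r$ times in a row with label $1$. Any remaining rounds use the null input with label $0$.

\smallskip\noindent{\bf Analysis of $\Gamma_t$.}
For $\bbe\in\RB^n$, let $\bbe^{\rm e},\bbe^{\rm l}\in\RB^N$ be the sums of its entries over the copies of each early and each late input. Suppose $\bG\bbe$ vanishes on all early rounds. Averaging over copies gives $3\nu\bbe^{\rm e}+\nu\bW\bbe^{\rm l}=0$. It follows that $\bK\bbe$ equals $\frac{2\nu}{3}\beta^{\rm l}_i$ at each copy of late input $i$, and that
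\begin{equation}\label{eq:rare}
\bz(\text{rare }k)^T\bbe=(\bH^T\bbe^{\rm e})_k=-\frac{\sqrt N}{3}\sum_iU_{ik}\,\beta_i^{\rm l}.
\end{equation}

Let round $t$ present late input $k$, with $j<r$ copies already seen. Both $\bl_t$ and $\bal_{t-1}$ satisfy the supposition. Their equations on the previous late rounds give the following.
\begin{itemize}
\item For $\bbe=\bl_t$, we have $\beta^{\rm l}_k=(1+\frac{2j}{3r})^{-1}\ge\frac35$, and $\beta_i^{\rm l}=0$ for $i\ne k$.
\item For $\bbe=\bal_{t-1}$, we have $\beta_i^{\rm l}=\frac{3}{5\nu}$ for $i<k$, $\beta_k^{\rm l}\ge0$, and $\beta_i^{\rm l}=0$ for $i>k$.
\end{itemize}
If $k>N/2$, then $U_{kk}\ge2/\pi$ and $\sum_{i<k}U_{ik}\ge c\log N$. By \eqref{eq:rare}, $|\Gamma_t(\text{rare }k)|\ge cN\log N/\nu$. Hence
\[
\EB\Gamma_t^2\ge\frac\nu N\cdot\frac{cN^2\log^2N}{\nu^2}\ge\frac{c\log^2N}{\lambda}.
\]
There are $Nr/2\ge n/8$ such rounds, and $1/\lambda<64N^2\le N^8$. The theorem follows from \eqref{eq:fatou}. \qed

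\subsection{Proof of Theorem~\ref{thm:lowfeedback}}

\noindent{\bf A limiting model.}
We use inputs $(Mk,\bu)$ with $k\in\mathbb Z$ and $\bu\in\RB^d$, where $d<n$, padded with zeros. The first frequency coordinate $w_0$ enters the features only through $\theta=Mw_0\bmod2\pi$. As $M\to\infty$, the law of $\theta$ tends to the uniform law in total variation. The kernel tends uniformly to $1\{k=k'\}e^{-\|\bu-\bu'\|_2^2/2}$, so the KRR predictions also converge uniformly.

Since $\Gap\le8$, the expected gap of a fixed environment converges. It therefore suffices to prove the bound in the limiting model and then take $M$ large. In that model the inputs are pairs $(k,\bu)$ and the features are
\[
\sqrt2\cos(k\theta+\bw^T\bu+\varphi),
\]
where $\theta$ and $\varphi$ are uniform on $[0,2\pi]$, $\bw\sim N(0,\bI_d)$, and all three are independent.

\smallskip\noindent{\bf The environment.}
Put $r=\lceil\mu\rceil$, $q=\lfloor n/(3r)\rfloor$ and $d=n-2qr$. Then
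\[
q\ge2,\qquad \frac1{12\lambda}\le q\le\frac1{3\lambda},\qquad \frac n3\le d<n .
\]
In particular $q/s$ is of order $1/m$. Let $n_0=qr$ and $n_1=n_0+d$. For a small absolute constant $\tau$, to be chosen below, set
\[
\omega^2=n\Big(\frac1m+\sigma^2\Big),\qquad
\gamma=\tau\min\Big\{\frac1\omega,\frac mn\Big\},\qquad
\delta=\frac{\gamma n}{m}.
\]
Thus $\delta^2=\tau^2\min\{1,\ n/(m+m^2\sigma^2)\}$. There are three stages.
\begin{enumerate}
\item For $k=1,\dots,q$, present $(k,0)$ a total of $r$ times, with label $1$.
\item For $l=1,\dots,d$, present $(0,\be_l)$ with label $0$. In this proof, $\bo\in\RB^d$ denotes the values released during this stage.
\item Put $\bu=\gamma\bo$. For $k=1,\dots,q$, present $(-k,\bu)$ a total of $r$ times, with label $0$.
\end{enumerate}
The kernel vanishes between different stages. Hence $\bal_t=\bal_{n_0}$ for all $t\ge n_0$, and KRR predicts $0$ throughout stages 2 and 3.

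\smallskip\noindent{\bf Analysis of the first two stages.}
These stages form a fixed sequence. Let $(\theta,\bw,\varphi)$ be the first feature. For $n_0\le t\le n_1$, define
\[
a=\bz(\bv_1)^T\bal_t=c_0\sqrt2\sum_{k=1}^q\cos(k\theta+\varphi),\qquad
\tilde a_t=\bz(\bv_1)^T\tilde\bal_t ,
\]
where $c_0=r/(r+\mu)\in[\frac12,1]$. Then $\EB a^2=c_0^2q$ and $|a|\le\sqrt2\,q$. With all matrices restricted to the first $t$ rounds, $\tilde\bal_t-\bal_t=-\tilde\bG^{-1}\bE\bal_t$. Exchangeability of the features and Lemma~\ref{lem:moment} give
\begin{equation}\label{eq:aclose}
\EB(\tilde a_t-a)^2=\EB\|\tilde\bal_t-\bal_t\|_{\tilde\bK}^2
\le\frac1\mu\,\EB\|\bE\bal_t\|_2^2\le\frac qm .
\end{equation}
Since $\bal_{t-1}$ is constant during stage 2, \eqref{eq:identity}, \eqref{eq:bessel} and Lemma~\ref{lem:moment} give $\EB\sum_{n_0<t\le n_1}g_t^2\le4nq/s\le n/m$. Consequently,
\begin{equation}\label{eq:onorm}
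\EB\|\bo\|_2^2\le\omega^2 .
\end{equation}

We also need a lower bound for this stage. In round $t=n_0+l$,
\[
g_t=\frac{\sqrt2}{s}\sum_{j=1}^s(\bz(\bv_j)^T\tilde\bal_{t-1})\cos(w_{jl}+\varphi_j).
\]
The coordinates $w_{1l},\dots,w_{sl}$ have not been used before. The variance of $\cos(w+\varphi)$ over $w\sim N(0,1)$ is bounded below uniformly in $\varphi$. So $\EB g_t^2\ge c\,\EB\tilde a_{t-1}^2/s\ge cq/s$, by \eqref{eq:aclose} and $m\ge C$. Summing over $l$ gives
\begin{equation}\label{eq:base}
\EB\,\Gap\ge c/m .
\end{equation}

\smallskip\noindent{\bf Reducing stage 3 to one statistic.}
The learner keeps updating during stage 3, and we must show that this cannot remove its error. Let $\bbe$ equal $1/r$ on the rounds of stage 3 and $0$ elsewhere. Define
\[
T=\sum_{k=1}^q\tilde f_{n_1}(-k,\bu).
\]
For $t>n_1$, entry $t$ of $\tilde\bG(\tilde\bal_n-\tilde\bal_{n_1})$ is $-\tilde f_{n_1}(\bx_t)$, and $\tilde\bl_t^T\by=-g_t$. By the Cauchy--Schwarz inequality and \eqref{eq:expand},
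\begin{equation}\label{eq:cs}
T^2\le\|\bbe\|_{\tilde\bG}^2\,\|\tilde\bal_n-\tilde\bal_{n_1}\|_{\tilde\bG}^2
\le\|\bbe\|_{\tilde\bG}^2\,\frac1\mu\sum_{t>n_1}g_t^2
\le\|\bbe\|_{\tilde\bG}^2\,\frac{\Gap}{\lambda}.
\end{equation}
Put
\[
h(x)=\sqrt2\sum_{k=1}^q\cos(x+\varphi-k\theta),\qquad
A=\sqrt2\,\Big|\sum_{k=1}^qe^{\mathrm ik\theta}\Big| .
\]
The functions $h,h',h''$ are bounded by $A$ in absolute value, and $\EB A^2=2q$. Since $\bz(\bv_1)^T\bbe=h(\bw^T\bu)$, exchangeability gives $\EB\|\bbe\|_{\tilde\bG}^2\le2q+\mu q/r\le3q$. Take square roots and expectations in \eqref{eq:cs}, and apply Cauchy--Schwarz once more. This yields
\begin{equation}\label{eq:reduce}
\EB\,\Gap\ \ge\ \frac{\lambda(\EB T)^2}{3q}\ \ge\ \frac1{36}\Big(\frac{\EB T}{q}\Big)^2 .
\end{equation}

\smallskip\noindent{\bf Analysis of $\EB T$.}
By exchangeability and \eqref{eq:aclose},
\begin{equation}\label{eq:ET}
\EB T=\EB\big[\tilde a_{n_1}h(\bw^T\bu)\big]\ \ge\ \EB\big[a\,h(\bw^T\bu)\big]-q\sqrt{2/m}.
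\end{equation}
Let $\bo^-$ be the values that stage 2 would release if the first feature were deleted and the noise were unchanged. Write
\[
\bw^T\bu=X+Y,\qquad X=\gamma\,\bw^T\bo^-,\qquad Y=\gamma\,\bw^T(\bo-\bo^-).
\]
The term $Y$ is the effect of the feature on its own phase through the feedback. By \eqref{eq:sens},
\[
|Y|\le\bar Y:=\gamma\|\bw\|_2\sqrt{2n}/m,\qquad \EB\bar Y^2\le2\delta^2\le2\tau^2 .
\]
The vector $\bo^-$ is independent of the first feature. Hence $(X,\bar Y)$ is independent of $(\theta,\varphi)$. Also, by \eqref{eq:sens} and \eqref{eq:onorm}, $\EB X^2=\gamma^2\EB\|\bo^-\|_2^2\le C\tau^2$.

For each fixed $x$, averaging over $(\theta,\varphi)$ gives $\EB[a\,h(x)]=0$. Therefore $\EB[a\,h(X)]=0$. Moreover,
\[
|h(X+Y)-h(X)-h'(0)Y|\le A\,\bar Y(|X|+\bar Y),
\]
and $\EB[|a|A]\le\sqrt2\,q$. It follows that
\begin{equation}\label{eq:taylor}
\EB\big[a\,h(\bw^T\bu)\big]\ \ge\ \EB\big[a\,h'(0)\,Y\big]-C\tau q\delta .
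\end{equation}

It remains to compute the linear term. By \eqref{eq:delete},
\[
Y=\frac\gamma s\sum_{l=1}^dw_l\;\tilde a_{n_0+l-1}\;\bz(\bv_1)^T\bl^-_{n_0+l}.
\]
The factor $\tilde a_{n_0+l-1}$ does not depend on $w_l$. The last factor is $\sqrt2\cos(w_l+\varphi)$ plus terms that do not depend on $w_l$. We integrate out $w_l$ using $\EB_{w_l}[w_l\cos(w_l+\varphi)]=-e^{-1/2}\sin\varphi$, and obtain
\[
\EB\big[a\,h'(0)\,Y\big]=\frac{\gamma e^{-1/2}}{s}\sum_{l=1}^d\EB\big[a\,\tilde a_{n_0+l-1}\,S\big],
\]
where
\[
S=-\sqrt2\,h'(0)\sin\varphi=\sum_{k=1}^q\big(\cos k\theta-\cos(2\varphi-k\theta)\big).
\]
We have $\EB S^2\le4q$. By \eqref{eq:aclose} and $|a|\le\sqrt2\,q$, replacing $\tilde a_{n_0+l-1}$ by $a$ changes each expectation by at most $3q^2/\sqrt m$. Finally,
\[
a^2=c_0^2\sum_{i,j=1}^q\big(\cos((i-j)\theta)+\cos((i+j)\theta+2\varphi)\big).
\]
In $\EB[a^2S]$, only the products $\cos((i-j)\theta)\cos k\theta$ with $|i-j|=k$ have nonzero mean. Thus
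\[
\EB[a^2S]=c_0^2\sum_{k=1}^q(q-k)\ge\frac{q^2}{16}.
\]
For $m\ge C$ we conclude that
\begin{equation}\label{eq:linear}
\EB\big[a\,h'(0)\,Y\big]\ \ge\ c\,\gamma dq^2/s\ \ge\ c\,q\delta .
\end{equation}

\smallskip\noindent{\bf Completing the proof.}
The constants in \eqref{eq:taylor} and \eqref{eq:linear} do not depend on $\tau$. Fix $\tau$ so that the error term in \eqref{eq:taylor} is at most half of the right side of \eqref{eq:linear}. Then \eqref{eq:ET} gives
\[
\EB T/q\ \ge\ c_1\delta-\sqrt{2/m}
\]
for an absolute constant $c_1>0$. If $c_1\delta\ge2\sqrt{2/m}$, then \eqref{eq:reduce} yields $\EB\,\Gap\ge c\delta^2$. Otherwise $\delta^2\le C/m$, and the same conclusion follows from \eqref{eq:base}. Averaging this bound with \eqref{eq:base} gives $\EB\,\Gap\ge c(\delta^2+1/m)\ge c\RM$. \qed

\section{Conclusions}

We compared the out-of-sample predictions of RFM-KRR and KRR without a distributional assumption on the data. On fixed sequences the $1/s$ rate survives, at the price of a squared logarithm that cannot be removed. Under feedback the worst-case gap is larger by a factor of about $n$. The best level of Gaussian noise reduces this factor to about $\sqrt n$, and the usual Fourier features attain both rates.

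Some questions remain. The bounds under feedback match only up to logarithms, and the upper bound requires $\sigma>0$. The lower bound under feedback uses a dimension of order $n$, so it does not exclude better rates in low dimension. It also concerns Gaussian noise, and we do not know whether another way of releasing the predictions can beat the factor $\sqrt n$.

\begin{thebibliography}{99}\small

\bibitem{AKM17} H.~Avron, M.~Kapralov, C.~Musco, C.~Musco, A.~Velingker, and A.~Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. \emph{ICML}, 2017.

\bibitem{BNS16} R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman. Algorithmic stability for adaptive data analysis. \emph{STOC}, 2016.

\bibitem{CN20} Y.~Cherapanamjeri and J.~Nelson. On adaptive distance estimation. \emph{NeurIPS}, 2020.

\bibitem{CMT10} C.~Cortes, M.~Mohri, and A.~Talwalkar. On the impact of kernel approximation on learning accuracy. \emph{AISTATS}, 2010.

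\bibitem{DOV94} Z.~Drma\v{c}, M.~Omladi\v{c}, and K.~Veseli\'c. On the perturbation of the Cholesky factorization. \emph{SIAM J. Matrix Anal. Appl.}, 15, 1994.

\bibitem{DFH15} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Preserving statistical validity in adaptive data analysis. \emph{STOC}, 2015.

\bibitem{EM95} A.~Edelman and W.~Mascarenhas. On Parlett's matrix norm inequality for the Cholesky decomposition. \emph{Numer. Linear Algebra Appl.}, 2, 1995.

\bibitem{HW13} M.~Hardt and D.~Woodruff. How robust are linear sketches to adaptive inputs? \emph{STOC}, 2013.

\bibitem{HKM20} A.~Hassidim, H.~Kaplan, Y.~Mansour, Y.~Matias, and U.~Stemmer. Adversarially robust streaming algorithms via differential privacy. \emph{NeurIPS}, 2020.

\bibitem{KS89} B.~Kashin and A.~Saakyan. \emph{Orthogonal Series}. American Mathematical Society, 1989.

\bibitem{LSD26} Y.~Liu, Y.~Song, and P.~Djuri\'c. Variational orthogonal random features for online Gaussian processes. arXiv:2611.40135, 2026.

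\bibitem{Lu16} J.~Lu, S.~Hoi, J.~Wang, P.~Zhao, and Z.-Y.~Liu. Large scale online kernel learning. \emph{JMLR}, 17, 2016.

\bibitem{MK18} M.~Mutn\'y and A.~Krause. Efficient high dimensional Bayesian optimization with additivity and quadrature Fourier features. \emph{NeurIPS}, 2018.

\bibitem{RR07} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. \emph{NIPS}, 2007.

\bibitem{RRST16} R.~Rogers, A.~Roth, A.~Smith, and O.~Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. \emph{FOCS}, 2016.

\bibitem{RK26} D.~Rokhlin and G.~Karapetyants. Dynamic regret for online regression in RKHS via discounted VAW and subspace approximation. arXiv:2604.25021, 2026.

\bibitem{RuR17} A.~Rudi and L.~Rosasco. Generalization properties of learning with random features. \emph{NIPS}, 2017.

\bibitem{SS15} D.~J.~Sutherland and J.~Schneider. On the error of random Fourier features. \emph{UAI}, 2015.

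\bibitem{Tropp11} J.~Tropp. Freedman's inequality for matrix martingales. \emph{Electron. Commun. Probab.}, 16, 2011.

\bibitem{Wang19} S.~Wang. Simple and almost assumption-free out-of-sample bound for random feature mapping. arXiv:1909.11207, 2019.

\bibitem{ZK13} F.~Zhdanov and Y.~Kalnishkan. An identity for kernel ridge regression. \emph{Theoret. Comput. Sci.}, 473, 2013.

\end{thebibliography}

\end{document}
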